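\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\def\g{\gamma}
\def\b{\beta}
\def\eps{\varepsilon}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE \bf One Lossy Arc Makes Min-Sum Belief Propagation\\ for Min-Cost Network Flow Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Min-Sum algorithm is known to solve Generalized Min-Cost Network Flow on ratio-balanced networks whenever the optimum is unique. We ask how much of the computational simplicity of the algorithm is due to ratio balance. On a fixed ratio-balanced network, $N$ iterations can be carried out in polynomial time.

Now let a single arc of an ordinary network have any prescribed rational gain other than one. We give a fixed network of this kind on which computing the estimate after $N$ iterations is \#P-hard, with $N$ written in unary. For gain $1/2$ it has $15$ vertices. We give a second fixed network on which it is undecidable whether the estimates converge, although the zero flow is the only feasible flow.
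\end{abstract}

\section{INTRODUCTION}

Belief Propagation (BP) is attractive as an optimization method because its iterations are local and are expected to be cheap. For several combinatorial problems one can also tell in advance whether it will succeed. Its Min-Sum version finds a unique maximum weight bipartite matching \cite{bss}, and for matchings in general graphs its success is governed by the linear programming relaxation \cite{smw,bbcz}. Broader sufficient conditions appear in \cite{ps}, and necessary conditions for packing and covering problems in \cite{eh}.

For Min-Cost Network Flow the messages are functions of a real variable, so the cost of an iteration needs its own analysis. Gamarnik, Shah and Wei \cite{gsw} proved that Min-Sum reaches a unique optimum after finitely many iterations. They showed that the messages are piecewise linear and obtained a pseudo-polynomial running time for integral data. They also posed the problem of identifying the broadest class of optimization problems that BP solves. Brunsch et al.\ \cite{bcmr} bounded the smoothed number of iterations, and remarked that the messages might be super-polynomially long.

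Riazanov, Maximov and Chertkov \cite{rmc} extended the convergence theorem of \cite{gsw} to networks with gains and losses. They assume that the network is \emph{ratio-balanced}, which means that the gains cancel around every cycle, and they do not bound the work per iteration. This suggests a question. If ratio balance fails at just one arc, is Min-Sum still an algorithm that one can run efficiently, and whose outcome one can predict?

In this paper we show that both properties are lost, however close to one the rational gain of that arc is. On a fixed ratio-balanced network the messages have polynomially many pieces (Theorem~\ref{th:bal}). With one lossy arc, an instance with five arcs already has exponentially many. A better representation of the messages cannot repair this, because computing the estimate is \#P-hard on a fixed network (Theorem~\ref{th:count}). On another fixed network, convergence is undecidable (Theorem~\ref{th:halt}). Thus the class of instances that BP solves has no decidable description, even among flow problems with a unique optimum that are one coefficient away from the setting of \cite{gsw}.

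We know of no earlier result of either kind for BP on flow problems. Exponentially many breakpoints are known for parametric flows \cite{car}, and hardness of predicting a run is known for the simplex method \cite{ds,fs}. In those results the dimension grows, whereas our constraint matrices are fixed. We borrow the calculus of supply curves \cite{roc}, expansions in a rational base \cite{afs}, and the simulation of machines by saturated linear systems \cite{ss,bbkt}. The main difficulty is that messages cross every arc in both directions, and that all non-integer multiplications have to share one arc.

\section{NETWORK FLOW WITH ONE LOSSY ARC}

\subsection{Problem statement}

Let $G=(V,E)$ be a connected directed graph with $n$ vertices and $m$ arcs. Let $E_v$ be the set of arcs incident to $v$, and assume $|E_v|\ge2$. The problem studied in \cite{rmc} is
\begin{equation}\label{GMNF}\tag{GMNF}
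\begin{aligned}
&\text{minimize} && \textstyle\sum_{e\in E}c_ex_e\\
&\text{subject to} && \textstyle\sum_{e\in E_v}a_v^ex_e=f_v, && v\in V,\\
&&& 0\le x_e\le u_e, && e\in E.
\end{aligned}
\end{equation}
All our instances are feasible and have finite capacities. By rescaling the variables, we assume that $a_w^e=1$ and $a_v^e=-\g_e$ for $e=(w,v)$, where $\g_e>0$ is the \emph{gain} of $e$. A \emph{network} is a graph with gains. An \emph{instance} adds the data $c,u,f$.

A network is \emph{ratio-balanced} if, on every undirected cycle, the forward arcs and the backward arcs have the same product of gains. Equivalently, there are numbers $\mu_v>0$ with
\begin{equation}\label{eq:mu}
\g_e=\mu_v/\mu_w\qquad\text{for all } e=(w,v).
\end{equation}
To see this, define $\mu$ along a spanning tree and apply the cycle condition to each remaining arc. Such a network is a rescaled ordinary network \cite{gk}.

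\begin{definition}
A \emph{$\g$-network} has one arc $e_0$ of gain $\g$, and all its other arcs have gain $1$.
\end{definition}

Negating all balance equations and rescaling $x_{e_0}$ turns a $\g$-network into a $\g^{-1}$-network with reversed arcs. Min-Sum is unchanged apart from that rescaling. It therefore suffices to treat losses, and in all constructions we fix
\[
\g=r/q,\quad 0<r<q,\quad \gcd(r,q)=1,\quad \b=1/\g .
\]

\subsection{Definitions and properties}

We write $[y]_a^b=\min\{b,\max\{a,y\}\}$ and $\sat(y)=[y]_0^1$. A \emph{wire} of length $\ell\ge2$ and capacity $u$ is a directed path of $\ell$ arcs of gain $1$ and capacity $u$, whose inner vertices have degree two and $f_v=0$.

The next two lemmas put the hard problems into the form that our networks will use. Given costs $C_1,\dots,C_J>0$, the \emph{price} of a word $\omega=\omega_1\cdots\omega_\ell$ over $\{1,\dots,J\}$ is
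\[
\pi(\omega)=\textstyle\sum_{i=1}^{\ell}\b^iC_{\omega_i}.
\]
The empty word has price $0$. The least price of a word of length at least $j$ is $p_j=C_{\min}\sum_{i=1}^j\b^i$.

In \#\textsc{SubsetSum} we are given positive integers $w_0,\dots,w_k$ and must count the $x\in\{0,1\}^k$ with $\sum_{i=1}^kw_ix_i=w_0$. This is \#P-hard. Indeed, counting perfect matchings \cite{val} reduces to it by using one number per edge and one digit per vertex, in a base larger than the number of edges.

\begin{lemma}\label{lem:words}
Let $J=q+3$. From an instance of \#\textsc{SubsetSum} one can compute in polynomial time rational costs $C_1,\dots,C_J>0$, a polynomially bounded integer $\rho$, and rationals $0<p^-<p^+<p_\rho$ with the following properties. Neither $p^-$ nor $p^+$ is the price of a word. The words with price between them all have length $\rho-1$, and they are in bijection with the solutions.
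\end{lemma}

\begin{proof}
A finite sum $\sum_{i\ge0}z_i\b^i$ with digits $z_i\in\{0,\dots,q-1\}$ determines its digits. Otherwise $\b=q/r$ would be a root of a nonzero integer polynomial with coefficients smaller than $q$ in absolute value, while $q$ must divide its lowest nonzero coefficient. Every integer $w\ge0$ has such an expansion, by iterating $w=(w\bmod q)+\b\, r\lfloor w/q\rfloor$. It has at most $L$ digits if $w<\b^L$.

Take the least $L$ with $\b^L>w_0+\dots+w_k$, and put $\Omega=\sum_{j=1}^kw_j\b^{(k-j)L}$. Then
\[
\Omega\sum_{i=1}^kx_i\b^{iL}=\sum_{j=1}^{2k-1}y_j\b^{jL},
\]
where the $y_j$ are integers in $[0,\b^L)$ and $y_k=\sum_iw_ix_i$. The expansion of this number consists of the expansions of the $y_j$ in disjoint blocks. Let $I$ be the set $\{0,\dots,2kL-1\}$ with the block $\{kL,\dots,(k+1)L-1\}$ removed. Then $x$ is a solution if and only if
\begin{equation}\label{eq:conv}
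\Omega\sum_{i=1}^kx_i\b^{iL}-\sum_{i\in I}z_i\b^i=w_0\b^{kL}
\end{equation}
for some digits $z_i$, and these digits are unique.

Set $\rho=3kL+1$. For a large integer $\Theta$, use the following letters and costs:
\[
\begin{array}{ll}
\text{one blank:} & \Theta^3,\\
\text{bits } x\in\{0,1\}: & \Theta^3+\Theta^2+x\Omega,\\
\text{digits } 0\le z<q: & \Theta^3+\Theta-z\b^{-kL-1}.
\end{array}
\]
A word has price $\Theta^3Q_3+\Theta^2Q_2+\Theta Q_1+Q_0$. Here $Q_3,Q_2,Q_1$ are the sums of $\b^i$ over all positions, the bit positions and the digit positions, respectively, and $Q_0$ collects the remaining terms. By uniqueness of expansions, $Q_3,Q_2,Q_1$ determine these sets of positions.

Define a target quadruple by prescribing length $3kL$, bit positions $\{L,2L,\dots,kL\}$, digit positions $I+kL+1$, and $Q_0=w_0\b^{kL}$. By \eqref{eq:conv}, the words with this quadruple are in bijection with the solutions.

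Choose an integer $\Delta\ge q$ of polynomial bit length such that, for the target and for all words of length at most $\rho$, each $Q_i$ is a multiple of $1/\Delta$ with $|Q_i|\le\Delta$. Put $\Theta=8\Delta^2$. Then the blank is the cheapest letter. Since $6\Delta/\Theta<1/\Delta$, the prices of these quadruples are ordered lexicographically, and they are multiples of $1/\Delta$. In particular, the target price $\bar p$ is attained by no other of these quadruples, and $p_\rho\ge\bar p+1/\Delta$. Take $p^\pm=\bar p\pm1/(2\Delta)$.
\end{proof}

A two-counter machine has finitely many states. Its transitions may test a counter for zero, increment it, or decrement it when it is positive. By Minsky's theorem \cite{min}, there is a deterministic two-counter machine $\mathcal M$ for which it is undecidable, given $\nu\ge0$, whether $\mathcal M$ halts from the counter values $(\nu,0)$. The next lemma is a variant of the simulation in \cite{ss}, with the weights that we need.

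\begin{lemma}\label{lem:sat}
There are $d\times d$ matrices $A,B$ of nonnegative integers, a vector $x(0)\in\{0,1\}^d$, and a computable bounded family of rational vectors $b=b(\nu)$ with the following property. Let
\begin{equation}\label{eq:sys}
x(k+1)=\sat\big(Ax(k)+\g Bx(k)+b\big),
\end{equation}
with $\sat$ applied coordinatewise. If $\mathcal M$ does not halt on $\nu$, then $x_1(k)=1$ for all $k$. If it halts, then $x_1(k)=0$ for all large $k$.
\end{lemma}

\begin{proof}
First allow arbitrary weights in $q^{-1}\mathbb Z$. Encode the state by indicator bits $\eta_j$, and a counter value $n_i$ by $y_i=q^{-n_i}$. One step of $\mathcal M$ takes four layers of coordinates. Each layer is computed from the preceding one in cyclic order, and values that are needed later are copied.
\begin{enumerate}
\item Compute the zero tests $z_i=\sat(2y_i-1)$.
\item For each transition $\theta$ out of a state $j$, compute its indicator $\xi_\theta$. According to its test, this is $\sat(\eta_j)$, $\sat(\eta_j+z_i-1)$ or $\sat(\eta_j-z_i)$.
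\item Compute $y_{i\theta}=\sat(\lambda_{i\theta}y_i+q\xi_\theta-q)$, where $\lambda_{i\theta}\in\{1/q,1,q\}$ is the effect of $\theta$ on $y_i$.
\item Set $\eta_j=\sat(\sum_{\theta\text{ into }j}\xi_\theta)$ and $y_i=\sat(\sum_\theta y_{i\theta})$.
\end{enumerate}
A zero layer produces a zero layer, and all layers start at zero.

To load the input, add a coordinate $\alpha$ that starts at $1$ and is updated to $0$. Add two coordinates that start at $0$ and are updated to $\sat(\alpha)$ and $\sat(\alpha+q^{-\nu}-1)$. They are nonzero only at $k=1$. In layer 4, add the first to the arguments of the initial state bit and of $y_2$, and add the second to the argument of $y_1$. From $k=2$ on, exactly one configuration circulates until $\mathcal M$ halts. Finally, let $x_1$ start at $1$ and be updated to $\sat(x_1-\eta_{\rm halt})$.

Since $q^{-1}\mathbb Z=\mathbb Z+\g\mathbb Z$, this system has the form \eqref{eq:sys} with integer matrices. For each coordinate $x$ add the coordinate $\bar x=1-x$, updated by means of $1-\sat(y)=\sat(1-y)$. Replacing every $-x$ by $\bar x-1$ makes the matrices nonnegative.
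\end{proof}

\section{BELIEF PROPAGATION WITH ONE LOSSY ARC}

\subsection{Min-Sum algorithm}

The algorithm of \cite{gsw,rmc} starts from $m^0_{e\to v}=0$. For an arc $e$ with ends $v$ and $w$, in either order, it sets
\[
m^{t+1}_{e\to v}(z)=\phi_e(z)+\min\sum_{e'\in E_w\setminus e}m^t_{e'\to w}(z_{e'}).
\]
The minimum is over all values that satisfy the balance equation at $w$ with $z_e=z$. The function $\phi_e(z)$ equals $c_ez$ on $[0,u_e]$ and $+\infty$ elsewhere. The estimate $\hat x^N_e$ is any minimizer of the belief
\[
b^N_e(z)=m^N_{e\to v}(z)+m^N_{e\to w}(z)-c_ez .
\]
This belief counts the cost of $e$ once, as the computation tree does. (The listing in \cite{rmc} prints $+\phi_e$ here, but the analysis there concerns the computation tree.)

\subsection{Offers}

For $t\ge1$, every message is convex and piecewise linear on a compact interval, which contains $x_e$ for each feasible flow $x$. For a price $p\in\mathbb R$, define the \emph{offer}
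\[
h^t_{e\to v}(p)=\max\{-a_v^ez:\ z\text{ minimizes } m^t_{e\to v}(z)+pa_v^ez\}.
\]
This is the net amount that $e$ would deliver to $v$ at price $p$ per unit. It is a nondecreasing right-continuous step function, with one jump for each linear piece of the message. The minimizer is unique exactly when $p$ is not a jump. We call offers to the head of an arc \emph{forward} and offers to its tail \emph{backward}. Define the \emph{surplus}
\[
s^t_{v\setminus e}(p)=f_v+\textstyle\sum_{e'\in E_v\setminus e}h^t_{e'\to v}(p),\qquad t\ge1,
\]
and let $s^0_{v\setminus e}(p)$ be $+\infty$ for $p\ge0$ and $-\infty$ for $p<0$.

\begin{lemma}\label{lem:offer}
Let $e=(w,v)$, and let $p_w=\g_ep_v-c_e$. For $t\ge0$,
\begin{equation}\label{eq:rec}
\begin{aligned}
h^{t+1}_{e\to v}(p_v)&=\g_e\big[s^t_{w\setminus e}(p_w)\big]_0^{u_e},\\
h^{t+1}_{e\to w}(p_w)&=\big[s^t_{v\setminus e}(p_v)/\g_e\big]_{-u_e}^0 .
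\end{aligned}
\end{equation}
Moreover, suppose that $h^N_{e\to v}=\g_ez$ near $p_v$, and that $-z$ lies between the left limit and the value of $h^N_{e\to w}$ at $p_w$. Then $z$ is the only minimizer of $b^N_e$.
\end{lemma}

\begin{proof}
The case $t=0$ follows from $m^1_{e\to v}=\phi_e$. Let $t\ge1$. By the balance equation at $w$, the function $m^{t+1}_{e\to v}(z)-p_v\g_ez$ is, up to a constant, the restriction to $[0,u_e]$ of
\[
z\mapsto\min\sum_{e'\in E_w\setminus e}\big(m^t_{e'\to w}(z_{e'})+p_wa_w^{e'}z_{e'}\big),
\]
where the minimum is subject to $z=f_w-\sum_{e'} a_w^{e'}z_{e'}$. For all but finitely many $p_w$, each summand has a unique minimizer. This convex function then has the unique minimizer $s^t_{w\setminus e}(p_w)$. Its domain meets $[0,u_e]$, so its restriction is minimized at the nearest point of $[0,u_e]$. Right-continuity extends the first formula to all prices. The second follows in the same way from the equation at $v$.

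Finally, $b^N_e(z)$ is the sum of $m^N_{e\to v}(z)-p_v\g_ez$ and $m^N_{e\to w}(z)+p_wz$. The given $z$ minimizes both terms and is the only minimizer of the first.
\end{proof}

We will often use that forward offers are nonnegative, that backward offers are nonpositive, and that the right sides of \eqref{eq:rec} are nondecreasing in all offers.

\subsection{A counting network}

Fix costs $C_1,\dots,C_J>0$ with $J\ge2$, an integer $\rho\ge1$, and a number $p^*\in(0,p_\rho)$ that is not the price of a word. Put
\[
\Phi(p)=r\!\!\sum_{\omega:\,\pi(\omega)\le p}\!\!\g^{|\omega|},\qquad U=rJ^\rho,\qquad \tau=3\rho+1 .
\]
Note that $\Phi(p)\le U$ for $p<p_\rho$. The network has two parts.

The \emph{loop} has vertices $S,T$ with $f_S=f_T=0$. The arc $e_0=(T,S)$ has gain $\g$, cost $0$ and capacity $q+JU$. There are $q+J$ wires of length two from $S$ to $T$. Of these, $q$ have cost $0$ and capacity $1$. The others have costs $C_1,\dots,C_J$, placed on their first arcs, and capacity $U$.

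The \emph{timer} consists of two disjoint directed triangles whose arcs have cost $p^*$ and capacity $U'=(2\tau+1)U$. One contains a vertex $v_+$ with $f_{v_+}=U$, the other contains a vertex $v_-$ with $f_{v_-}=-U$, and $f=0$ elsewhere. We add the arc $e_1=(S,v_-)$ of cost $(\tau-1)p^*$ and the arc $e_2=(v_+,v_-)$ of cost $2\tau p^*$, both of capacity $U$.

The loop builds up the function $\Phi$. The timer leaves it undisturbed until time $\tau$, and then buys everything offered at price $p^*$.

\begin{lemma}\label{lem:count}
This instance has a unique optimal flow, and $\Phi(p^*)$ is the only minimizer of $b^{\tau+1}_{e_1}$.
\end{lemma}

\begin{proof}
Summing all balance equations gives $(1-\g)x_{e_0}=0$. So the loop and $e_1$ carry no flow, and $x_{e_2}=U$. The only freedom is a circulation on each triangle, which has positive cost. Hence the optimum is unique.

The bounds below follow from \eqref{eq:rec} by induction on $t\le\tau$.

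\emph{Step 1: negative prices.} Forward offers in the loop vanish at negative prices, because its costs are nonnegative and no arc enters it. Hence the forward offer on $e_1$ vanishes at prices below $(\tau-1)p^*$.

\emph{Step 2: the triangle of $v_+$.} An offer travelling around this triangle increases by at most $U$ per iteration. Thus forward offers are at most $tU$ for $p<0$, and backward offers are at most $-U'+tU$ for $p<-tp^*$. It follows that
\[
s^t_{v_+\setminus e_2}(p)\le U+2tU-U'\le0\quad\text{for } p<-\tau p^*.
\]
So the forward offer on $e_2$ vanishes at prices below $\tau p^*$.

\emph{Step 3: the triangle of $v_-$.} Here an offer decreases by at most $U$ per iteration. Thus forward offers are at least $U'-tU$ for $p\ge tp^*$, and backward offers are at least $-tU$ for $p\ge0$. Forward offers vanish for $p<tp^*$. Indeed, they depend on a surplus at time $t-1$ and at a price below $(t-1)p^*$, to which $e_1$ and $e_2$ contribute nothing by Steps 1 and 2. Therefore
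\begin{equation}\label{eq:timer}
s^t_{v_-\setminus e_1}(p)\ \begin{cases}\ge0,& p\ge tp^*,\\ \le-U,& p<tp^*.\end{cases}
\end{equation}

\emph{Step 4: the loop.} By \eqref{eq:timer}, the backward offer on $e_1$ vanishes at all prices $p\ge0$ through time $\tau$. By induction, so do all backward offers in the loop. Put $F_j=h^{3j+1}_{e_0\to S}$. Together with Step 1, this gives for $j<\rho$
\begin{multline}\label{eq:F}
F_{j+1}(p)=\g q\min\{1,F_j(\g p)\}\\
+\g\textstyle\sum_{i=1}^J\min\{U,F_j(\g p-C_i)\}.
\end{multline}
Since $\g q=r\ge1$, induction shows that $F_j(p)\ge1$ for $p\ge0$. So the first term equals $r$ for $p\ge0$ and $0$ otherwise.

Splitting off the first letter of a word shows that $\Phi(p)=r+\g\sum_i\Phi(\g p-C_i)$ for $p\ge0$. We claim that $F_j(p)=\Phi(p)$ for $p<p_j$ and $j\le\rho$. Both sides vanish for $p<0$, which covers $j=0$. If $p<p_{j+1}$, then $\g p-C_i<p_j$, so $F_j(\g p-C_i)=\Phi(\g p-C_i)\le U$. Now \eqref{eq:F} completes the induction.

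Hence $h^{\tau+1}_{e_1\to v_-}$ equals $\Phi(p^*)$ near the price $\tau p^*$. By \eqref{eq:timer}, $h^{\tau+1}_{e_1\to S}$ jumps from $-U$ to $0$ at $p^*$. Lemma~\ref{lem:offer} finishes the proof.
\end{proof}

\subsection{A computing network}

We now make Min-Sum run the system \eqref{eq:sys}. A ring through $e_0$ carries a periodic signal. This signal saturates each computing vertex at all times except one per period, which makes messages travelling in the unwanted direction harmless. The $d$ multiplications by $\g$ use $e_0$ at different times of the period.

Put $P=2d+5$, $u_0=q+d$ and $M=(2P+2)u_0$. All congruences are modulo the odd number $P$. The ring has vertices $S,H_1,H_2,H_3,T$, and $e_0=(T,S)$ has gain $\g$ and capacity $u_0$. The \emph{gates} are vertices $D$ and $X_i,Y_i,Z_i$ for $1\le i\le d$. Each gate $g$ has a phase $\tau_g$ and a threshold $\kappa_g$:
\[
\begin{array}{c|c|l}
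g&\tau_g&\kappa_g\\ \hline
X_i&P&-b_i-\sum_j(A_{ij}+B_{ij})\\
Y_i&2&\sum_jA_{ji}\\
Z_i&d+3+i&\g(u_0-1)+\sum_jB_{ji}\\
D&2&(2P+1)u_0
\end{array}
\]
A gate is \emph{open} at times $t\equiv\tau_g$ and \emph{closed} otherwise. The wires are listed in Table~\ref{tab}. Choose an integer $\Lambda$ that exceeds every $|\kappa_g|$, and also exceeds $u_0$ plus the total capacity of the non-tap wires at any gate. Let $W$ be an integer bound on the total capacity of all taps, and put $K=2(W+u_0)$. Since $b(\nu)$ is bounded, these choices can be made independently of $\nu$.

\begin{table}[t]
\caption{Wires of the computing network}\label{tab}
\centering
\begin{tabular}{llccc}
role & ends & number & length & capacity\\ \hline
ring & $S\to H_1$ & $K$ & $P$ & $1$\\
 & $H_1\to H_2$ & $K$ & $P$ & $1$\\
 & $H_2\to H_3$ & $K$ & $P$ & $1$\\
 & $H_3\to T$ & $1$ & $P-1$ & $q$\\ \hline
product & $X_i\to T$ & $1$ & $2i$ & $1$\\
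 & $S\to Z_i$ & $1$ & $d+2-i$ & $u_0$\\ \hline
copy & $X_i\to Y_i$ & $1$ & $2$ & $1$\\
 & $X_1\to D$ & $M$ & $2$ & $1$\\ \hline
return & $X_i\to Y_j$ & $A_{ij}$ & $P-2$ & $1$\\
 & $X_i\to Z_j$ & $B_{ij}$ & $d+2-j$ & $1$\\ \hline
stop & $S\to D$ & $2$ each & $2,\dots,P+1$ & $u_0$\\ \hline
tap & $H_1\to g$ & $1$ each & $3$ and $\tau_g$ & $\Lambda$\\
 & $g\to H_2$ & $1$ & $\tau_g$ & $\Lambda+\kappa_g$\\ \hline
\end{tabular}
\end{table}

Set $f=0$. The graph $G-e_0$ is acyclic, as shown by the order $S,H_1,\{X_i\},\{Y_i,Z_i,D\},H_2,H_3,T$. Summing the balance equations gives $x_{e_0}=0$, so zero is the only feasible flow.

Give the sign $\eps_v=-1$ to $S,H_1,H_2,H_3$ and to each $X_i$ with $x_i(0)=0$. Give the sign $+1$ to all other vertices, including the inner vertices of wires. Set
\[
c_e=\g_e\eps_v-\eps_w\qquad\text{for } e=(w,v).
\]
Then \eqref{eq:rec} is a closed recursion for the numbers $h^t_{e\to v}(\eps_v)$, started from the surpluses $\eps_v\cdot\infty$. Since $\eps_v\ne0$, induction shows that each $h^t_{e\to v}$ is constant near $\eps_v$. In the rest of this subsection, offers are always evaluated at these prices.

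An end of a wire \emph{sends at time $t$} the offer $h^{t+1}$ that leaves it along the wire. Inner vertices pass offers on unchanged, so the other end \emph{receives} it at time $t+\ell$, where $\ell$ is the length. The \emph{top} value on a wire of capacity $u$ is $u$ if sent by the tail and $0$ if sent by the head. The \emph{bottom} value is $0$ and $-u$, respectively. Because inner vertices have sign $+1$, we may regard both ends as sending top values at negative times.

For $t\ge1$, let $s_v$ be the total that $v$ receives at time $t$. Formula \eqref{eq:rec} gives two rules.
\begin{itemize}
\item[(R1)] On a wire of capacity $u$, the vertex $v$ sends the top value if $s_v\ge u$, and the bottom value if $s_v\le-u$.
\item[(R2)] On a wire of capacity $1$ from which it receives the top value, $v$ sends $\sat(s_v)$ if it is the tail, and $\sat(s_v)-1$ if it is the head.
\end{itemize}

Define the \emph{reference run} by the same recursion, except that $D$ is forced always to send top values on its non-tap wires. By monotonicity, every offer in the true run is at most the corresponding offer in the reference run.

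\begin{lemma}\label{lem:run}
The reference run has the following properties for all $t,k\ge0$.
\begin{enumerate}
\item[(a)] On ring wires and taps, $S,H_1,H_2,H_3$ send bottom values if $t\equiv0$ and top values otherwise. On $e_0$, the vertex $S$ sends $-u_0$ if $t\equiv0$ and $0$ otherwise.
\item[(b)] If $t\equiv1$, then $T$ sends $-q$ to $H_3$. Otherwise $T$ sends $0$ on all its wires.
\item[(c)] A closed gate sends top values on its non-tap wires, and it has $s_g\ge u_0$ if $t\ge1$.
\item[(d)] At time $kP$, the gate $X_i$ sends $x_i(k)$ on its copy and product wires. On its return wires, $Y_i$ sends $x_i(k)-1$ at time $kP+2$, and $Z_i$ sends $\g x_i(k)-1$ at time $kP+\tau_{Z_i}$.
\item[(e)] At time $kP+2$ we have $s_D\ge u_0$ if $x_1(k)=1$, and $s_D\le-u_0$ if $x_1(k)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on time. The signs give all claims at time $0$. The convention about negative times agrees with (a) and (b), because the wires in (a) have length at most $P$ and those at $T$ have length at most $P-1$. Let $t\ge1$.

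\emph{The vertex $S$.} Suppose $t\not\equiv0$. Then $S$ receives $0$ from $H_1$ and from $D$. It also receives $0$ from each $Z_i$, because an offer sent by an open $Z_i$ arrives at a time congruent to $\tau_{Z_i}+d+2-i=P$. On $e_0$ it receives $\g u_0$ if $t=1$. If $t>1$, it receives $\g$ times the total that $T$ received from its wires at time $t-1$. That total includes $q$ from $H_3$ and is at most $u_0$. So $S$ receives at least $\g q\ge1$, and (a) holds for $S$.

In particular, at time $kP+2i$ the vertex $T$ receives $q$ from $H_3$, $x_i(k)$ from $X_i$, and $1$ from every other $X_j$. Hence at time $kP+2i+1$ the vertex $S$ sends
\begin{equation}\label{eq:prod}
\g\big(u_0-1+x_i(k)\big)
\end{equation}
to $Z_i$, and this offer arrives at time $kP+\tau_{Z_i}$.

If $t\equiv0$, then $S$ receives $-K$ from $H_1$, and its only nonnegative contribution that can be nonzero is at most $\g u_0$. Since $K\ge2u_0$, it sends bottom values on its wires and $-u_0$ on $e_0$.

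\emph{The rest of the ring.} For $t\not\equiv0$ the totals at $H_1$ and $H_2$ are at least $K-W$, and the total at $H_3$ is $K$. For $t\equiv0$ the first two are at most $W-K$, and the third is $-q$ by (b). Rule (R1) gives (a).

If $t\not\equiv1$, then $T$ receives no negative offer, so it sends $0$ on its wires. If $t\equiv1$, its surplus without the wire from $H_3$ is at most $-u_0+d=-q$. This proves (b).

\emph{Closed gates.} By (a), the taps of a gate deliver a total of at least $\Lambda$ when it is closed, and exactly $-\kappa_g$ when it is open. The choice of $\Lambda$ and (R1) give (c).

\emph{Open gates.} Call the tail of a copy wire, and the head of a return wire, its \emph{writer}. Call the other end its \emph{reader}. The length $\ell$ of such a wire satisfies $\tau_{\rm reader}\equiv\tau_{\rm writer}+\ell$ and $0<\ell<P$. So an open reader receives what the writer sent while open. An open writer receives what the reader sent at a time congruent to $\tau_{\rm reader}-2\ell$. Since $P$ is odd, the reader was then closed, and the value is the top value. An open $X_i$ also receives the top value from $T$, by (b) and $-2i\not\equiv1$. Thus (R2) applies to every wire in (d).

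It remains to add up the offers. An open $Y_i$ or $Z_i$ receives $1$ on each return wire. Using \eqref{eq:prod} and the thresholds, we get $s_{Y_i}=x_i(k)$ and $s_{Z_i}=\g x_i(k)$. At time $(k+1)P$,
\begin{align*}
s_{X_i}&=\textstyle\sum_jA_{ij}(x_j(k)-1)\\
&\quad+\textstyle\sum_jB_{ij}(\g x_j(k)-1)-\kappa_{X_i}\\
&=\big(Ax(k)+\g Bx(k)+b\big)_i .
\end{align*}
Now (R2) gives (d). Finally, an open $D$ receives $Mx_1(k)-\kappa_D$, plus an amount in $[0,2Pu_0]$ from the stop wires. This gives (e).
\end{proof}

\subsection{Main results}

We first record what ratio balance guarantees.

\begin{theorem}\label{th:bal}
On a ratio-balanced network, every message at iteration $N$ has at most $n(2N+1)^{m-n+1}$ linear pieces, for all real data $c,u,f$. For a fixed such network with rational gains, and rational data, $\hat x^N$ can be computed in time polynomial in $N$ and the input length.
\end{theorem}

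\begin{proof}
By \eqref{eq:rec}, every jump of $h^N_{e\to v}$ is obtained by carrying the price $0$ along an undirected walk of $N$ arcs that ends at $v$. By \eqref{eq:mu}, the prices at the ends of an arc $e'=(w,w')$ are related by $\mu_{w'}p_{w'}=\mu_wp_w+\mu_wc_{e'}$. The final price therefore depends only on the net number of forward traversals of each arc. Given the first vertex of the walk, these numbers are determined by their values on the $m-n+1$ arcs outside a spanning tree. Each lies in $[-N,N]$, which gives the bound.

The locations of the jumps have polynomial bit length by the same relation. By \eqref{eq:rec}, the values $h^t_{e\to v}/\mu_v$ are integer combinations of the numbers $f_w/\mu_w$ and $u_{e'}/\mu_w$, and they are bounded by the scaled capacities. So they also have polynomial bit length. Hence all offers can be computed in polynomial time, and they determine the beliefs up to additive constants.
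\end{proof}

\begin{theorem}\label{th:count}
Let $\g\ne1$ be a positive rational, and let $q$ be the larger of its numerator and denominator.
\begin{enumerate}
\item[(i)] If $\g\le1/2$, there is an instance on a $\g$-network with five arcs in which, for every $j\ge0$, some message at iteration $3j+1$ has $2^j$ linear pieces.
\item[(ii)] There is a fixed $\g$-network with $2q+11$ vertices, and an arc $e_1$ of it, for which computing $\hat x^N_{e_1}$ from $c,u,f$ in binary and $N$ in unary is \#P-hard under polynomial-time Turing reductions. This holds even when the optimal flow and the minimizer of $b^N_{e_1}$ are unique.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $e_0=(T,S)$ with cost $0$ and capacity $2$. Add two wires from $S$ to $T$ of length two and capacity $1$, with costs $0$ and $1$, and set $f=0$. As in Lemma~\ref{lem:count}, forward offers vanish at negative prices and backward offers vanish at nonnegative prices. The function $F_j=h^{3j+1}_{e_0\to S}$ is at most $2\g\le1$, so the wires do not truncate it, and
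\[
F_{j+1}(p)=\g F_j(\g p)+\g F_j(\g p-1).
\]
The only jump of $F_0$ is at $0$. Hence $F_j$ jumps exactly at the points $\sum_{i=1}^jz_i\b^i$ with $z_i\in\{0,1\}$. These are distinct because $\b\ge2$.

(ii) We may assume $\g<1$. Use the counting network with $J=q+3$. It has $2+(2q+3)+6$ vertices and depends only on $\g$. Given an instance of \#\textsc{SubsetSum}, apply Lemma~\ref{lem:words}, and then apply Lemma~\ref{lem:count} with $p^*=p^+$ and with $p^*=p^-$. All data have polynomial bit length, and $N=3\rho+2$ is polynomially bounded. The two estimates differ by $\Phi(p^+)-\Phi(p^-)$, which is $r\g^{\rho-1}$ times the number of solutions.
\end{proof}

On a ratio-balanced network with a unique optimum $x^*$, one has $\hat x^N=x^*$ for all large $N$ \cite{gsw,rmc}. Our last theorem shows that no computable criterion can replace this guarantee on $\g$-networks.

\begin{theorem}\label{th:halt}
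Let $\g\ne1$ be a positive rational. There is a fixed $\g$-network with fixed rational costs and $f=0$, and a computable family of rational capacity vectors $u(\nu)$, such that $x^*=0$ is always the only feasible flow and the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal M$ halts on $\nu$, then $\hat x^N=x^*$ for all large $N$.
\item[(ii)] Otherwise the estimate on a fixed arc equals $1$ for all $N\equiv-1$ and $0$ for all $N\equiv2$, modulo a fixed integer $P$.
\end{enumerate}
In both cases the stated estimates are the only minimizers of their beliefs. Consequently, it is undecidable whether the estimates converge. Also, no computable function of the instance bounds the number of iterations needed in case (i).
\end{theorem}

\begin{proof}
We may assume $\g<1$. Use the computing network for the system of Lemma~\ref{lem:sat}.

(ii) Here $x_1(k)=1$ for all $k$. By Lemma~\ref{lem:run}(c) and (e), the reference run has $s_D\ge u_0$ at all times $t\ge1$, and $\eps_D=1$. So $D$ would send top values without being forced, and the reference run is the true run.

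Consider the second arc of a wire from $H_1$ to $H_2$. Its forward offer at iteration $N$ was sent by $H_1$ at time $N-2$. Its backward offer was sent by $H_2$ at time $N-P+1$. By Lemma~\ref{lem:run}(a), these offers are $1$ and $-1$ if $N\equiv-1$, and both are $0$ if $N\equiv2$. Lemma~\ref{lem:offer} gives the stated estimates.

(i) Here $x_1(k)=0$ for all large $k$. The true run is bounded above by the reference run, so it has $s_D\le-u_0$ at all large times $t\equiv2$. At these times $D$ sends $-u_0$ on every stop wire. Each residue modulo $P$ is the length of two stop wires. Hence at every large time, $S$ receives $-u_0$ on at least two wires, and at most $\g u_0$ on $e_0$. It follows that $S$ eventually sends $0$ on all its outgoing arcs.

Following the acyclic order of $G-e_0$, we find a time $t_0$ at which all forward offers $h^{t_0}_{e\to v}(\eps_v)$ vanish, including the one on $e_0$. Since offers are constant near $\eps_v$, they also vanish at $\eps_v+\delta_0$ for some $\delta_0>0$.

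By \eqref{eq:rec}, a forward offer on $e=(w,v)$ can be positive at the price $\eps_v+\delta$ only if, one iteration earlier, some forward offer into $w$ was positive at $\eps_w+\g_e\delta$. Every directed walk of $n$ arcs contains $e_0$. So once $3\g^{\lfloor(N-t_0)/n\rfloor}\le\delta_0$, all forward offers at iteration $N$ vanish at all prices $\eps_v+\delta$ with $\delta\le3$.

Backward offers vanish at all times at the prices $\eps_w+\delta$ with $\delta\ge1$. This follows by induction, since such an offer depends on a surplus at $\eps_v+\delta/\g_e\ge\eps_v+1\ge0$. Lemma~\ref{lem:offer}, applied with $p_w=\eps_w+\g_e\delta$ and $p_v=\eps_v+\delta$, thus gives $\hat x^N_e=0$ as soon as $\g_e\delta\ge1$ and the forward offer vanishes near $p_v$. For arcs of gain $1$, take $\delta=2$. For $e_0$, take $\delta=2/\g$, which is allowed after $n$ further iterations, when the argument above covers all $\delta\le3/\g$. This proves (i).

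Undecidability now follows from Minsky's theorem. Finally, suppose that a computable bound on the number of iterations existed in case (i). We could then decide halting by running Min-Sum to an iteration $N\equiv-1$ beyond the bound and reading the arc from (ii).
\end{proof}

\section{CONCLUSIONS}

Ratio balance does more than make the convergence proof of \cite{rmc} work. It makes the price of a walk depend only on how often each arc is used, and this keeps the messages small on a fixed network. One arc with a different gain makes the order of the arcs matter. A linear program of constant dimension can then force Min-Sum to solve a counting problem. The same arc can also sustain a clock and multiply by $\g$, which is enough to simulate a counter machine.

Our results concern the exact, synchronous algorithm with zero initial messages. Theorem~\ref{th:count} does not rule out useful variants that round the messages. The costs in Theorem~\ref{th:halt} are differences of vertex prices, and the theorem makes no claim about perturbed costs. We also leave open which individual unbalanced networks have messages of polynomial size.

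\end{document}
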